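# A Short Proof of the Cramér–Rao Bounds for Laplacian Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main result of Halihal, Routtenberg, and Poor: the two oracle Cramér–Rao bounds (CRBs) for a sparse Laplacian matrix, in matrix and trace form, under a general observation model. The proof uses one differentiation and the classical expansion of one square. The same identity gives the first complete-graph bound, its equality condition, and the order relation and exact gap between the oracle bounds. We show that the second complete-graph bound is false as printed, and we correct it. We also show that the second oracle bound needs unbiasedness only on graphs with at most one extra edge, and can fail if that edge is not allowed.

**Index Terms:** Laplacian matrix estimation, Cramér–Rao bound, oracle bounds, unbiasedness.

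## I. Introduction

Power grids, diffusion processes, and graphical models are often described by a Laplacian matrix that must be learned from noisy data. A lower bound on the mean-squared error (MSE) shows how far an estimator of this matrix can be improved. Halihal, Routtenberg, and Poor [1] stated two such bounds for complete graphs (their Theorem 1) as a step toward two oracle bounds for sparse graphs (their Theorem 2). Their proofs substitute into two propositions of [2] on linear transformations of the CRB, and a third proposition orders the bounds. All statements about [1] below refer to the arXiv text of April 2025.

Several other routes to such bounds are available. The constrained CRB was developed in [3]–[5] and extended to sparse vectors in [6]. Do and Lozano [7] recently treated arbitrary constraint sets, using tangent cones and a generalized Schur complement lemma. Halihal and Routtenberg [8] studied the two oracle bounds for general sparse vectors and found their gap and the condition for them to coincide. The same two matrices are also the classical bounds for known and unknown nuisance parameters; see, e.g., [9].

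In this paper, we prove [1, Th. 2] directly from the definitions. In edge coordinates, the symmetry and null-space constraints disappear, and a sparsity pattern is just a set of indices. Thus one identity between principal submatrices suffices. No external result is invoked, not even the ordinary CRB.

Two limits should be stated plainly. First, expanding the square of the error minus a multiple of the score is a classical idea, used under constraints in [5]. Our simplification removes the machinery around this step; it does not shorten the classical proof of the ordinary CRB. Second, the case $i=2$ of [1, Th. 1] is not proved, because it is false. The oracle bounds do not depend on it.

*Notations and Organization:* For an index set $F$, the corresponding subvector and principal submatrix are $\mathbf a_F$ and $\mathbf A_F$, and $\mathbf A_F^{-1}$ means $(\mathbf A_F)^{-1}$. The block with rows in $F$ and columns in $F'$ is $\mathbf A_{F,F'}$. The vector $\mathbf e_k$ is the $k$th standard basis vector, $\mathrm{Vec}$ stacks columns, and $\succeq$ is the positive semi-definite order. Section II contains the whole proof. Section III discusses its consequences, Section IV gives the counterexamples, and Section V concludes.

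## II. CRB for Laplacian Matrix Estimation

We introduce the coordinates in Subsection II-A and the assumptions in Subsection II-B. The bounds are proved in Subsections II-C and II-D.

### A. Laplacian Reparametrization

Let $\mathbf L$ be the Laplacian of a weighted undirected graph with $M\ge2$ nodes. List the $d=M(M-1)/2$ node pairs as $(i_k,j_k)$, with $i_k>j_k$ and $k\in D=\{1,\dots,d\}$, in the order used in [1]. Put $\alpha_k=L_{i_k,j_k}$ and $\mathbf b_k=\mathbf e_{i_k}-\mathbf e_{j_k}$. Then

$$
\mathbf L=-\sum_{k\in D}\alpha_k\mathbf b_k\mathbf b_k^T, \tag{1}
$$

since both sides have the same off-diagonal entries and zero row sums. Hence $\mathrm{Vec}(\mathbf L)=\boldsymbol\Psi\boldsymbol\alpha$, where the $k$th column of $\boldsymbol\Psi$ is $-\mathbf b_k\otimes\mathbf b_k$. This is the matrix $\boldsymbol\Psi$ of [1]. Laplacians correspond to vectors $\boldsymbol\alpha\le\mathbf 0$, and edges correspond to their nonzero entries.

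### B. Problem Formulation

We observe $\mathbf x$ with density $f(\mathbf x;\boldsymbol\alpha)$. For an estimator $\hat{\boldsymbol\alpha}$, define the error, MSE matrix, score, and Fisher information matrix (FIM) at the true parameter by

$$
\boldsymbol\epsilon=\hat{\boldsymbol\alpha}-\boldsymbol\alpha,\qquad
\mathbf C=\mathbb E[\boldsymbol\epsilon\boldsymbol\epsilon^T],\qquad
\mathbf g=\nabla_{\boldsymbol\alpha}\log f,\qquad
\mathbf J=\mathbb E[\mathbf g\mathbf g^T].
$$

In [1], the model is differentiable in all $M^2$ entries of $\mathbf L$, with score $\mathbf h$ and FIM $\mathbf J_L=\mathbb E[\mathbf h\mathbf h^T]$. In that case $\mathbf g=\boldsymbol\Psi^T\mathbf h$, so $\mathbf J=\boldsymbol\Psi^T\mathbf J_L\boldsymbol\Psi$ is the matrix called $\mathbf J_\alpha$ there.

We assume the usual regularity conditions [10, Ch. 3]:

- **R.1** The density is differentiable in the parameter, and its support does not depend on the parameter.
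- **R.2** The integrals $\int f\,d\mathbf x$ and $\int\hat{\boldsymbol\alpha}f\,d\mathbf x$ may be differentiated under the integral sign.
- **R.3** The matrices $\mathbf J$ and $\mathbf C$ are finite.

For $F\subseteq D$, we call $\hat{\boldsymbol\alpha}$ *$F$-unbiased* at $\boldsymbol\alpha$ if

$$
\mathbb E_{\boldsymbol\alpha+t\mathbf e_k}[\hat{\boldsymbol\alpha}]=\boldsymbol\alpha+t\mathbf e_k
\quad\text{for all }k\in F\text{ and all }t\le0\text{ near }0. \tag{2}
$$

This is a one-sided, coordinatewise form of the unbiasedness along feasible directions used in [6]. Every parameter in (2) is a valid Laplacian, even when $\alpha_k=0$. Therefore **an unbiased estimator is $F$-unbiased for every $F$.**

### C. CRB for Complete Graphs

The case $F=D$ of the following theorem is the bound $\tilde{\mathbf B}_1=\mathbf J^{-1}$ of [1, Th. 1], together with its equality condition. The proof does not require the graph to be complete.

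**Theorem 1 (Laplacian CRB).** *Assume R.1–R.3. If $\hat{\boldsymbol\alpha}$ is $F$-unbiased and $\mathbf J_F$ is invertible, then*

$$
\mathbf C_F\succeq\mathbf J_F^{-1}, \tag{3}
$$

*with equality if and only if $\boldsymbol\epsilon_F=\mathbf J_F^{-1}\mathbf g_F$ almost surely.*

*Proof.* For $k\in F$, condition (2) reads $\int\boldsymbol\epsilon\,f(\mathbf x;\boldsymbol\alpha+t\mathbf e_k)\,d\mathbf x=t\mathbf e_k$, where $\boldsymbol\epsilon$ does not depend on $t$. The left derivative at $t=0$ gives $\mathbb E[\boldsymbol\epsilon g_k]=\mathbf e_k$, so

$$
\mathbb E[\boldsymbol\epsilon_F\mathbf g_F^T]=\mathbf I. \tag{4}
$$

Therefore $\mathbf r=\boldsymbol\epsilon_F-\mathbf J_F^{-1}\mathbf g_F$ satisfies

$$
\mathbb E[\mathbf r\mathbf r^T]
=\mathbf C_F-2\mathbf J_F^{-1}+\mathbf J_F^{-1}\mathbf J_F\mathbf J_F^{-1}
=\mathbf C_F-\mathbf J_F^{-1}. \tag{5}
$$

The left side is positive semi-definite, and it vanishes exactly when $\mathbf r=\mathbf 0$ almost surely. ∎

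### D. CRB for Sparse Graphs

Let $S=\mathrm{supp}(\boldsymbol\alpha)$ and $s=|S|$. The selection matrix $\mathbf U=[\mathbf e_k]_{k\in S}$ satisfies $\mathbf U^T\mathbf A\mathbf U=\mathbf A_S$. Thus the MSE matrix of $\mathbf U^T\hat{\boldsymbol\alpha}$ is $\mathbf C_S$, and the oracle bounds of [1] are

$$
\mathbf B_1=(\mathbf U^T\mathbf J\mathbf U)^{-1}=\mathbf J_S^{-1},\qquad
\mathbf B_2=\mathbf U^T\mathbf J^{-1}\mathbf U=(\mathbf J^{-1})_S.
$$

The following theorem is [1, Th. 2], with a weaker unbiasedness requirement.

**Theorem 2 (Oracle CRBs).** *Assume R.1–R.3. For $i=1,2$, whenever $\mathbf B_i$ exists, every unbiased estimator satisfies*

$$
\mathbf C_S\succeq\mathbf B_i
\qquad\text{and}\qquad
\mathbb E\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|^2\ge\mathrm{Tr}(\mathbf B_i). \tag{6}
$$

*For $i=1$, $S$-unbiasedness suffices. For $i=2$, $D$-unbiasedness suffices.*

*Proof.* For $\mathbf B_1$, take $F=S$ in (3). For $\mathbf B_2$, take $F=D$ and keep the rows and columns in $S$. In both cases,
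$\mathbb E\|\boldsymbol\epsilon\|^2\ge\mathbb E\|\boldsymbol\epsilon_S\|^2=\mathrm{Tr}(\mathbf C_S)\ge\mathrm{Tr}(\mathbf B_i)$. ∎

This completes the proof of the main result. It uses nothing from the remaining sections.

## III. Discussion and Special Cases

Subsection III-A draws further consequences from (4) and (5) and compares the proof with earlier ones. Subsection III-B treats the remaining bound of [1].

### A. Discussion

*1) Existence of the Bounds:* The invertibility assumption in Theorem 1 holds automatically, as is known for the constrained CRB [7, Sec. III-B]. If $\mathbf J_F\mathbf v=\mathbf 0$, then $\mathbf g_F^T\mathbf v=0$ almost surely, and (4) gives $\mathbf v=\mathbf 0$.

*2) Meaning of Unbiasedness:* The statement of [1, Th. 2] does not specify the set on which the estimator is unbiased. There are two natural readings, and we settle both.

- If the set consists of all Laplacians, Theorem 2 gives both bounds. In fact, (2) involves only graphs with at most $s+1$ edges.
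- If the set consists only of graphs with $s$ edges, the estimator is still $S$-unbiased, so $\mathbf B_1$ holds. Subsection IV-B shows that $\mathbf B_2$ can then fail.

This parallels the distinction between maximal and non-maximal support in [6].

*3) Order Relation:* Identity (5) uses no property of $\boldsymbol\epsilon$ other than (4) and square integrability. The vector $\mathbf z=\mathbf J^{-1}\mathbf g$ also satisfies (4), and $\mathbb E[\mathbf z\mathbf z^T]=\mathbf J^{-1}$. Applying (5) to $\mathbf z$ with $F=S$ gives $\mathbf B_2\succeq\mathbf B_1$.

The same substitution gives the gap. Let $Z=D\setminus S$. Since $\mathbf g_S=\mathbf J_S\mathbf z_S+\mathbf J_{S,Z}\mathbf z_Z$, the residual is $\mathbf r=-\mathbf B_1\mathbf J_{S,Z}\mathbf z_Z$. Hence

$$
\mathbf B_2-\mathbf B_1=\mathbf B_1\mathbf J_{S,Z}\,(\mathbf J^{-1})_Z\,\mathbf J_{Z,S}\mathbf B_1. \tag{7}
$$

Both $\mathbf B_1$ and $(\mathbf J^{-1})_Z$ are positive definite, so the bounds coincide exactly when $\mathbf J_{S,Z}=\mathbf 0$. The ordering, a gap formula, and an equality condition are already known [2], [8]. Here they need no block inversion.

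*4) Relation with Earlier Proofs:* Identity (5) replaces all three propositions that [1] imports from [2] for the oracle bounds. Compared with [5], there is no constraint Jacobian and no optimization over an auxiliary matrix. Compared with the more general treatment in [7], there are no tangent cones, pseudo-inverses, Schur complements, or matrix square roots.

The closest argument is the nuisance-parameter proof recalled in [9]. It quotes the ordinary CRB for the reduced and full models, and relates the two bounds by a Schur complement. Our two choices of $F$ follow that pattern. The difference is that (5) supplies both the CRB and the comparison, and it applies directly at sparse graphs, which lie on the boundary of the parameter set.

Little room for further shortening remains. The parameters of any regular model can locally be translated to negative values and assigned to $s$ edges. The case $i=1$ of Theorem 2 is then the ordinary CRB for that model. Thus every self-contained proof must prove the ordinary CRB. Beyond doing so, ours only takes a submatrix and a trace.

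### B. The Second Complete-Graph Bound

The case $i=2$ of [1, Th. 1] asserts that

$$
\mathbf C\succeq\tilde{\mathbf B}_2=\boldsymbol\Psi^T\mathbf J_L^{-1}\boldsymbol\Psi,
$$

with equality exactly when $\boldsymbol\epsilon=\tilde{\mathbf B}_2\mathbf g$. Unlike $\mathbf U$, however, $\boldsymbol\Psi$ does not have orthonormal columns. Its Gram matrix $\mathbf G=\boldsymbol\Psi^T\boldsymbol\Psi$ satisfies

$$
G_{k,l}=(\mathbf b_k^T\mathbf b_l)^2,\qquad G_{k,k}=4,\qquad \mathbf G\succeq2\mathbf I. \tag{8}
$$

The last relation holds because each entry of a vector $\mathbf a$ occurs twice among the off-diagonal positions of $\boldsymbol\Psi\mathbf a$.

**Theorem 3 (Corrected Bound).** *Let R.1–R.3 hold for the model with $M^2$ free entries, and let $\mathbf J_L$ be invertible. Put $\mathbf B_*=\mathbf G^{-1}\tilde{\mathbf B}_2\mathbf G^{-1}$.*

*(a) We have $\mathbf B_*\succeq\tilde{\mathbf B}_1$ and $\mathrm{Tr}(\tilde{\mathbf B}_2)\ge4\,\mathrm{Tr}(\tilde{\mathbf B}_1)$. Consequently, every estimator attaining $\tilde{\mathbf B}_1$ violates $\mathbf C\succeq\tilde{\mathbf B}_2$, and no unbiased estimator satisfies $\boldsymbol\epsilon=\tilde{\mathbf B}_2\mathbf g$.*

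*(b) Suppose that $\mathbb E_{\mathbf A}[\hat{\boldsymbol\alpha}]=\mathbf G^{-1}\boldsymbol\Psi^T\mathrm{Vec}(\mathbf A)$ for all real matrices $\mathbf A$ near $\mathbf L$. Then $\mathbf C\succeq\mathbf B_*$, with equality if and only if $\boldsymbol\epsilon=\mathbf G^{-1}\boldsymbol\Psi^T\mathbf J_L^{-1}\mathbf h$ almost surely.*

*Proof.* Let $\mathbf u=\mathbf G^{-1}\boldsymbol\Psi^T\mathbf J_L^{-1}\mathbf h$. Then $\mathbb E[\mathbf u\mathbf g^T]=\mathbf I$ and $\mathbb E[\mathbf u\mathbf u^T]=\mathbf B_*$.

(a) Applying (5) to $\mathbf u$ with $F=D$ gives $\mathbf B_*\succeq\tilde{\mathbf B}_1$. By (8),

$$
0<\mathrm{Tr}(\tilde{\mathbf B}_1)\le\mathrm{Tr}(\mathbf G^{-2}\tilde{\mathbf B}_2)\le\tfrac14\mathrm{Tr}(\tilde{\mathbf B}_2).
$$

If an unbiased estimator had $\boldsymbol\epsilon=\tilde{\mathbf B}_2\mathbf g$, then (4) would give $\tilde{\mathbf B}_2\mathbf J=\mathbf I$. This means $\tilde{\mathbf B}_2=\tilde{\mathbf B}_1$, contradicting the trace inequality.

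(b) Differentiating the hypothesis, as in (4), gives $\mathbb E[\boldsymbol\epsilon\mathbf h^T]=\mathbf G^{-1}\boldsymbol\Psi^T$. Hence $\mathbb E[\boldsymbol\epsilon\mathbf u^T]=\mathbf B_*$, and

$$
\mathbb E[(\boldsymbol\epsilon-\mathbf u)(\boldsymbol\epsilon-\mathbf u)^T]=\mathbf C-\mathbf B_*.
$$

Both claims follow. ∎

## IV. Application: Topology Estimation in Power Systems

Both counterexamples arise in the DC power-flow model of [1, Sec. IV-A]. Take $M$ measurements with phase vectors $\mathbf e_1,\dots,\mathbf e_M$ and identity noise covariance. The data form the matrix

$$
\mathbf X=\mathbf L+\mathbf N, \tag{9}
$$

where $\mathbf N$ has independent standard Gaussian entries. Here $\mathbf J_L=\mathbf I$ and $\mathbf J=\mathbf G$. Conditions R.1–R.3 hold for every estimator that is a polynomial in $\mathbf X$.

### A. Complete Graphs

The estimator $\hat\alpha_k=X_{i_k,j_k}$ is unbiased for $L_{i_k,j_k}$ at every real matrix $\mathbf L$, and it has $\mathbf C=\mathbf I$. But $\tilde{\mathbf B}_2=\mathbf G$ has all diagonal entries equal to $4$. Thus $\mathbf C\succeq\tilde{\mathbf B}_2$ fails for every $M\ge2$, even if unbiasedness is required outside the set of Laplacians.

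### B. Sparse Graphs

We now construct an estimator that is unbiased on all graphs with at most $s$ edges and violates both inequalities in (6) for $i=2$. We use the classical device of adding unbiased estimators of zero. The non-uniqueness of unbiased estimators under sparsity is studied in [11].

Let $M=3$ and $s=1$. By (8), $\mathbf G=3\mathbf I+\mathbf 1\mathbf 1^T$. Its inverse $\boldsymbol\Sigma$ has diagonal entries $5/18$ and off-diagonal entries $-1/18$. Therefore $B_1=1/4$ and $B_2=5/18$.

Let $\mathbf y=\mathbf G^{-1}\boldsymbol\Psi^T\mathrm{Vec}(\mathbf X)\sim\mathcal N(\boldsymbol\alpha,\boldsymbol\Sigma)$, and put $w_k=y_1y_k+1/18$ for $k=2,3$. Then $\mathbb E[w_k]=\alpha_1\alpha_k$, which is zero on every graph with at most one edge. Hence

$$
\hat{\boldsymbol\alpha}=\Big[\,y_1-\frac{w_2+w_3}{12},\ \ y_2+\frac{w_2}{3},\ \ y_3+\frac{w_3}{3}\,\Big]^T
$$

is unbiased on all such graphs.

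At $\boldsymbol\alpha=-3\mathbf e_1$, write $\mathbf n=\mathbf y-\boldsymbol\alpha$ and $q_k=n_1n_k+1/18$. Then $w_k=-3n_k+q_k$, so

$$
\epsilon_1=n_1+\frac{n_2+n_3}{4}-\frac{q_2+q_3}{12},\qquad
\epsilon_2=\frac{q_2}{3},\qquad
\epsilon_3=\frac{q_3}{3}.
$$

The linear part of $\epsilon_1$ has variance $1/4$. It is uncorrelated with each $q_k$, because odd moments of $\mathbf n$ vanish. The Gaussian fourth-moment formula gives $\mathbb E[q_kq_l]=\Sigma_{11}\Sigma_{kl}+\Sigma_{1k}\Sigma_{1l}$, so $\mathbb E[q_k^2]=26/324$ and $\mathbb E[q_2q_3]=-4/324$. Consequently,

$$
C_{1,1}\le\mathbb E\|\boldsymbol\epsilon\|^2
=\frac14+\frac{44}{144\cdot324}+\frac{52}{9\cdot324}
=\frac{1045}{3888}<\frac{1080}{3888}=B_2.
$$

Thus the $s+1$ edges in Subsection III-A cannot in general be reduced to $s$.

## V. Conclusion

We derived both oracle CRBs of [1] and their trace forms from the single identity (5). The same identity gives the first complete-graph bound, its equality condition, and the gap between the oracle bounds. The second complete-graph bound is false as printed, and Theorem 3 gives a valid replacement. In applications, $\mathbf B_1$ bounds estimators that are unbiased at the known sparsity level, while $\mathbf B_2$ bounds those that remain unbiased when one edge is added.
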